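# Efficient online learning of sparse halfspaces against smoothed adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of $s$-sparse halfspaces in $\mathbb R^d$ over $T$ rounds. The aim is a polynomial-time learner that is *attribute efficient*, meaning that it makes $\mathrm{poly}(s,\log d,\log T)$ mistakes. No such learner is known in the worst case. Even when the instances are randomly perturbed, existing efficient algorithms have mistake bounds polynomial in $d$ or in $T$.

We show that a little noise suffices. Our first algorithm is attribute efficient whenever each *irrelevant* attribute is slightly unpredictable given the others. The relevant attributes may be adversarial, and the dependence on the margin is polylogarithmic, so decision lists and all sparse Boolean halfspaces are covered. Under Gaussian perturbations of size $\sigma$, our second algorithm tolerates arbitrary labels and makes $\tilde O(s/\sigma^2+\sqrt s\cdot\mathrm{opt}/\sigma)$ mistakes in linear time. A low-degree lower bound matches both terms for $\sigma=s^{-a}$, $0<a<1/2$.

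## 1 Introduction

In online classification, a learner receives instances one at a time and predicts each label before seeing it. Its cost is the number of wrong predictions. When the labels depend on only $s$ of the $d$ attributes, one would like this cost to grow only polylogarithmically with $d$ (Littlestone, 1988; Blum, 1990).

For sparse halfspaces, the halving algorithm achieves this but takes time $d^{\Omega(s)}$. Winnow is efficient, but its mistake bound is polynomial in the inverse margin, which can be exponential in $s$ even on the Boolean cube. Cutting-plane methods depend logarithmically on the margin but polynomially on $d$ (Maass and Turán, 1994). Combining these advantages is a long-standing problem, already for decision lists (Blum, 1990; Klivans and Servedio, 2006).

Smoothed analysis (Spielman and Teng, 2004) asks whether such difficulties survive a random perturbation of the input. Rakhlin et al. (2011) show that perturbed halfspaces are online learnable, and Block and Simchowitz (2022) give an efficient learner with $\mathrm{poly}(d)\log T$ mistakes. Smoothing does not directly rescue Winnow. Among $T$ perturbed instances the smallest margin can be about $1/T$, and the resulting mistake bound grows like $T^{2/3}$.

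This leaves the smoothed form of the problem unresolved: *can a polynomial-time learner make $\mathrm{poly}(s,\log d,\log T)$ mistakes against an adaptive, smoothed adversary?* We answer yes, with three results.

1. Suppose that each irrelevant attribute, given all other attributes, avoids any fixed interval of length $\alpha$ with probability at least $p$. Then a target with margin $\gamma$ is learned with $\mathrm{poly}(s,1/\alpha,1/p,\log(dT/\gamma))$ mistakes. This covers bit flips, uniform noise and Ising models of bounded width.
2. Under $N(0,\sigma^2I)$ perturbations and arbitrary labels, $\tilde O(s/\sigma^2+\sqrt s\cdot\mathrm{opt}/\sigma)$ mistakes are achievable in total time $O(dT)$. Here $\mathrm{opt}$ counts the errors of the best $s$-sparse halfspace in hindsight.
3. For $\sigma=s^{-a}$ with $0<a<1/2$, a low-degree lower bound indicates that the first term cannot be improved in polynomial time, and that the second cannot be improved while keeping the first.

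On the technical side, both algorithms turn their mistakes into information about the target. The first runs one abstaining learner per signed attribute. The learner for the heaviest undiscovered attribute must abstain on almost all mistakes, while noise prevents many irrelevant ones from doing so together. The second restarts Winnow in shrinking $\ell_1$ balls around hard-thresholded centers, a localization due to Zhang (2018). A translation argument shows that these balls contract even though the adversary chooses where the instances lie.

## 2 Related work

**Attribute efficient learning.** Klivans and Servedio (2006) learn decision lists with $2^{\tilde O(s^{1/3})}\log d$ mistakes in time $d^{\tilde O(s^{1/3})}$. Long and Servedio (2006) treat i.i.d. examples from unconcentrated distributions on the cube. For halfspaces, their sample size is exponential in $1/\epsilon^2$, where $\epsilon$ is the target error. Our unpredictability condition is a version of the unbiasedness condition used for graphical models (Klivans and Meka, 2017), imposed only on irrelevant attributes.

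**Smoothed online learning.** Blum and Dunagan (2002) give a smoothed analysis of the Perceptron. Block and Simchowitz (2022) prove, besides their cutting-plane result, a $T^{2/3}$ bound for the Perceptron that allows corrupted labels. Results for general classes either enumerate a cover (Haghtalab et al., 2021) or call a risk minimization oracle (Block et al., 2022; Haghtalab et al., 2022; Voitovych et al., 2026). Neither is known to be efficient for sparse halfspaces.

**Localization.** For i.i.d. isotropic log-concave instances and homogeneous targets, Zhang (2018) obtains label complexity $s\cdot\mathrm{polylog}(d,1/\epsilon)$. Zhang et al. (2020) and Shen (2021) use regret inequalities to bound the distance from the iterates to the target, as we do in Lemma 13. These works sample from a band in a fixed distribution, and do not bound mistakes on an adaptively chosen sequence.

**Computational gaps.** Our hard instances hide a sparse non-Gaussian direction, following Diakonikolas et al. (2017). Kelner et al. (2024) and Buhai et al. (2024) use sparse directions of low variance to give evidence of hardness for sparse regression.

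| Algorithm | Mistakes when $\mathrm{opt}=0$ | Efficient? |
|---|---|---|
| Weighted majority over a net (cf. Rakhlin et al., 2011) | $O(s\log(dT/\sigma))$ | No |
| Block and Simchowitz (2022) | $\mathrm{poly}(d)\log(T/\sigma)$ | Yes |
| Winnow, analyzed through the hinge loss | $\tilde O(s^{1/3}(T/\sigma)^{2/3})$ | Yes |
| This work | $\tilde O(s/\sigma^2)$ | Yes |

*Table 1: Mistake bounds under Gaussian perturbations. The Winnow entry balances $s/\zeta^2$ against the $O(\zeta T/\sigma)$ instances within distance $\zeta$ of the target.*

## 3 Preliminaries

In round $t=1,\dots,T$, an adversary who knows the past selects a distribution $P_t$ on $\mathbb R^d$. The learner sees $x_t\sim P_t$ and predicts a label. The adversary then reveals $y_t\in\{\pm1\}$.

An affine function $h(x)=w\cdot x+b$ defines the halfspace $\mathrm{sign}\,h$, with $\mathrm{sign}(0)=1$. It is $s$-sparse if $w$ has at most $s$ nonzero entries. We write $\hat w=w/\|w\|_2$, and $\hat w=e_1$ if $w=0$. For an interval $I$ of rounds, $\mathrm{opt}_I$ is the least number of errors on $I$ of an $s$-sparse halfspace, and $\mathrm{opt}=\mathrm{opt}_{[T]}$.

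The failure probability is $\delta$, and $\tilde O,\tilde\Omega$ hide factors polylogarithmic in $d,T,1/\sigma,1/\delta$. The learner is given all numerical parameters. Running times count operations on real numbers.

**Definition 1.** Let $S\subseteq[d]$ with $|S|\le s$ be fixed before the game, and call the attributes outside $S$ *irrelevant*. For $\alpha,p\in(0,1]$, the adversary is *$(\alpha,p)$-unpredictable* if every $P_t$ is supported on $[-1,1]^d$ and has the following property. For each irrelevant $i$, the conditional law of $x_i$ given the other coordinates assigns probability at most $1-p$ to every closed interval of length $\alpha$.

No independence is assumed, and the attributes in $S$ need not be random. Choosing any point of $\{\pm1\}^d$ and flipping each irrelevant bit independently with probability $p\le1/2$ is $(1,p)$-unpredictable. So is any Ising model of width $W$, with $p=1/(1+e^{2W})$.

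**Definition 2.** For $\sigma\in(0,1]$, the adversary is *$\sigma$-smoothed* if $x_t=\bar x_t+\sigma g_t$, where it chooses $\bar x_t\in[-1,1]^d$ and then $g_t\sim N(0,I)$ is drawn afresh.

Our second algorithm needs only the following property, which resembles approximate differential privacy (Dwork and Roth, 2014).

**Definition 3.** For $0<\lambda\le B$, the adversary is *$(B,\lambda)$-stable* if every $P_t$ satisfies $P_t(\|x\|_\infty>B)\le\delta/(2T)$ and
$$P_t(E)\le 2P_t(E+v)+\frac1{2T}\qquad\text{for all Borel }E\text{ and all }\|v\|_2\le\lambda. \tag{1}$$

**Lemma 4.** Let $L_0=\ln(4dT/\delta)$. A $\sigma$-smoothed adversary is $(B,\lambda)$-stable with $B=1+\sigma\sqrt{2L_0}$ and $\lambda=\sigma/(4\sqrt{L_0})$. If $g_t$ instead has independent standard Laplace coordinates, the same holds with $B=1+\sigma L_0$.

The proof is in Appendix F. Both algorithms use a normalized form of Winnow (Kivinen and Warmuth, 1997), which we call $\mathrm{Winnow}(R,n)$. It receives vectors $z_1,\dots,z_n\in[-1,1]^D$. With $G=\sum_{l<j}z_l$ and $\nu=\sqrt{2\ln(2D)/n}$, its $j$-th iterate has coordinates
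$$u_{j,i}=R\,\frac{\sinh(\nu G_i)}{\sum_{i'}\cosh(\nu G_{i'})}.$$
This is exponential weights over the points $\pm Re_i$, so the standard regret bound applies.

**Fact 5** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)**.** We have $\|u_j\|_1\le R$, and $\sum_{j\le n}(u-u_j)\cdot z_j\le R\sqrt{2n\ln(2D)}$ whenever $\|u\|_1\le R$.

## 4 Algorithms

The numerical parameters of both algorithms are listed in Appendix A.

### 4.1 Discovering the relevant attributes

Algorithm 1 works in stages and grows a set $F$ of attributes. Weights on $F$ may be huge, and the ellipsoid method handles them. Weights outside $F$ are confined to an $\ell_1$ ball, and Winnow handles them. Each expert other than expert $0$ guesses which attribute outside $F$ is heaviest, and fixes its weight to $\pm1$. We combine the experts by the specialist rule of Blum (1997).

> **Algorithm 1.** Start with $F=\emptyset$ and repeat the following stage.
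>
> 1. Create the experts below, each with voting weight $1$. Every expert has its own pair $(a,u)$, with $u$ supported outside $F$.
>    - Expert $0$ uses $h(x)=a\cdot(x_F,1)+u\cdot x$ and always votes $\mathrm{sign}\,h(x)$.
>    - For $i\notin F$ and $\varepsilon=\pm1$, expert $(i,\varepsilon)$ uses $h(x)=a\cdot(x_F,1)+\varepsilon x_i+u\cdot x$ with $u_i=0$. It votes $\mathrm{sign}\,h(x)$ if $|h(x)|>m$ and abstains otherwise.
> 2. In each round, predict by the weighted majority of the votes.
> 3. After a mistake, multiply the weights of correct voters by $3/2$ and those of wrong voters by $1/2$. *Update* each wrong voter with $(x_t,y_t)$.
> 4. End the stage after $N$ mistakes. Add to $F$ each $i$ for which some expert $(i,\varepsilon)$ voted in at most $n_2$ of these $N$ rounds.

An expert processes its updates in blocks of $n_0$. Within a block, $a$ is fixed, and $u$ follows a fresh copy of $\mathrm{Winnow}(s,n_0)$ on the vectors $y_tx_t$, restricted to the coordinates allowed for $u$.

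The vector $a$ is the center of an ellipsoid, initially the ball of radius $2/\gamma$ about the origin. At the end of a block, let $g$ be the block average of $y_t(x_{t,F},1)$. If $g\ne0$, the expert takes an ellipsoid step that keeps the half $\{a':(a'-a)\cdot g\ge0\}$.

### 4.2 Restarting Winnow in shrinking balls

For a stable adversary, put $\kappa=B\sqrt s/\lambda$. Dividing the instances by $B$, we assume from now on that $B=1$, so $\lambda\le1$ and $\kappa=\sqrt s/\lambda$. Let
$$\rho_k=2^{-k},\qquad R_k=24\sqrt s\,\rho_k,\qquad m_k=\lambda\rho_k/80 .$$

> **Algorithm 2.** Repeat the following *cycle*. Set $(c,c_0)=(0,0)\in\mathbb R^d\times\mathbb R$. For $k=0,\dots,K$, run one *epoch*:
>
> 1. Predict with $h_t(x)=w_t\cdot x+b_t$, where $(w_t,b_t)$ is $(c,c_0)$ plus the current iterate of a fresh copy of $\mathrm{Winnow}(R_k,n)$.
> 2. After a mistake, feed $y_t(x_t,1)$ to Winnow. Stop after $n$ mistakes.
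> 3. Take the coordinatewise median of $\hat w_t$ over these $n$ rounds. Obtain the new $c$ by keeping its $s$ entries of largest magnitude and zeroing the rest.
> 4. Let the new $c_0$ be the median of $-c\cdot x_t$ over the same rounds.

Hard thresholding converts an $\ell_2$ guarantee into an $\ell_1$ guarantee, which lets the next ball be half as large. As we show below, completing a whole cycle implies that every sparse halfspace has made many errors.

## 5 Performance guarantees

**Theorem 6.** Let the adversary be $(\alpha,p)$-unpredictable, let $\gamma\in(0,1]$, and put $L=\ln\frac{2dT}{\alpha p\gamma\delta}$. With probability at least $1-\delta$ the following holds. Suppose $h^*(x)=w^*\cdot x+b^*$ has $w^*$ supported in $S$, $\|w^*\|_1+|b^*|\le1$, and $y_th^*(x_t)\ge\gamma$ for all $t$. Then Algorithm 1 makes
$$O\big(s^8L^5/(\alpha^5p^3)\big)$$
mistakes. It uses time $O(d^3)$ per round.

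**Corollary 7.** Let the labels be given by a fixed $s$-sparse halfspace. With probability at least $1-\delta$, Algorithm 1 makes

1. $\mathrm{poly}(s,1/p,\log(dT/\delta))$ mistakes against any $(1,p)$-unpredictable adversary on $\{\pm1\}^d$ whose set $S$ contains the target's support;
2. $\mathrm{poly}(s,\phi,\log(dT/\delta))$ mistakes if every $P_t$ has independent coordinates in $[-1,1]$ with densities at most $\phi$.

*Proof.* A Boolean halfspace on $s$ variables has a representation without ties whose weights are integers of size $2^{O(s\log(2s))}$ (Muroga, 1971). So in the first case we can take $\gamma=2^{-O(s\log(2s))}$.

In the second case take $\alpha=1/(2\phi)$ and $p=1/2$, and normalize $\|w^*\|_1+|b^*|=1$. If $\|w^*\|_1\le1/4$, the margin is at least $1/2$. Otherwise some $|w_i^*|\ge1/(4s)$, so $P_t(|h^*|<\gamma)\le8s\phi\gamma$. Take $\gamma=\delta/(16s\phi T)$ and apply Theorem 6 with $\delta/2$. ∎

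The first case includes decision lists of length $s$, and the second includes uniform perturbations. We have not optimized the exponents. Under stability, a much sharper bound holds, with no assumption on the labels.

**Theorem 8.** Let the adversary be $(B,\lambda)$-stable, and put $L=\ln(4d\kappa T/\delta)$. With probability at least $1-\delta$, on every interval $I$ of rounds, Algorithm 2 makes
$$O\big(\kappa^2L^2+\kappa L\cdot\mathrm{opt}_I\big)$$
mistakes. Its total running time is $O(dT)$.

Lemma 4 gives $\kappa=\tilde O(\sqrt s/\sigma)$, and hence the following.

**Corollary 9.** Under Gaussian or Laplace perturbations of size $\sigma$, Algorithm 2 makes $\tilde O(s/\sigma^2+\sqrt s\cdot\mathrm{opt}/\sigma)$ mistakes with probability at least $1-\delta$.

Since Theorem 8 holds on all intervals, it also covers targets that change from time to time. For i.i.d. realizable data, the hypothesis of a random round has expected error $\tilde O(s/(\sigma^2T))$, taking $\delta=1/T$. This applies to any distribution on $[-1,1]^d$ convolved with $N(0,\sigma^2I)$.

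### 5.1 Proof of Theorem 6

We use two lemmas, proved in Appendix B. The parameter $J$ is $O(sL/(\alpha p))$. The first lemma says that every completed stage finds a new relevant attribute.

**Lemma 10.** Let $h^*$ be as in Theorem 6, and consider a stage with $|F|\le sJ$. If $|w_i^*|\le\gamma$ for all $i\notin F$, the stage never ends. Otherwise, if it ends, it adds an element of $S\setminus F$.

The second says that few irrelevant attributes come with it.

**Lemma 11.** With probability at least $1-\delta$, each of the first $s$ stages adds fewer than $J$ irrelevant attributes.

*Proof of Theorem 6.* Work on the event of Lemma 11. By induction, after $j\le s$ completed stages, $F$ contains at least $j$ elements of $S$ and at most $j(J-1)$ irrelevant attributes. In particular $|F|\le sJ$, so Lemma 10 applies to the next stage.

If stage $s+1$ is reached, then $S\subseteq F$ and that stage never ends. There are thus at most $(s+1)N$ mistakes, which is the stated bound by Appendix A. Each of the $O(d)$ experts needs time $O(d^2)$ per round. ∎

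### 5.2 Proof of Theorem 8

Let $\mathcal H$ be the set of $s$-sparse affine functions with $\|w\|_2=1$ and $|b|\le2\sqrt s$. On $[-1,1]^d$, every $s$-sparse halfspace agrees with a member of $\mathcal H$.

The next lemma, proved in Appendix D, is the only place where randomness enters. While the hypothesis is far from a halfspace, instances very near that halfspace are outnumbered, up to an additive term, by disagreements away from it.

**Lemma 12.** There is $\Lambda=C_1sL$, with $C_1$ an absolute constant, such that with probability at least $1-\delta$ all $x_t$ lie in $[-1,1]^d$ and the following hold for all $h^*\in\mathcal H$, all intervals $I$ and all $k\le K$:
$$\#\{t\in I:\|\hat w_t-w^*\|_2>\rho_k,\ |h^*(x_t)|\le m_k\}\le\#\{t\in I:\mathrm{sign}\,h_t(x_t)\ne\mathrm{sign}\,h^*(x_t),\ |h^*(x_t)|>m_k\}+\Lambda, \tag{2}$$
$$\#\{t\le T:|h^*(x_t)|\le2R_K\}\le\Lambda. \tag{3}$$

Appendix C derives from it the following guarantee for one epoch.

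**Lemma 13.** Assume the event of Lemma 12, and let $h^*\in\mathcal H$. Consider a completed epoch $k$ whose center is within $\ell_1$ distance $R_k$ of $(w^*,b^*)$, and during which $h^*$ errs at most $n/(10^5\kappa)$ times. Then $k<K$, and the next center is within $\ell_1$ distance $R_{k+1}$ of $(w^*,b^*)$.

*Proof of Theorem 8.* Work on the event of Lemma 12, and let $h^*\in\mathcal H$ attain $\mathrm{opt}_I$. Every cycle starts within distance $3\sqrt s\le R_0$ of $(w^*,b^*)$. By Lemma 13 and induction on $k$, every completed cycle contains an epoch in which $h^*$ errs more than $n/(10^5\kappa)$ times.

Hence at most $10^5\kappa\,\mathrm{opt}_I/n$ completed cycles lie inside $I$. At most two other cycles meet $I$. A cycle has at most $(K+1)n$ mistakes, so the number of mistakes on $I$ is at most
$$(K+1)(2n+10^5\kappa\,\mathrm{opt}_I).$$
Here $K=O(L)$ and $n=O(\kappa^2L)$. Each round takes time $O(d)$, and the medians take time $O(nd)$ once every $n$ mistakes. ∎

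### 5.3 Evidence of optimality

Without a limit on computation, weighted majority over the net of Appendix D makes $O(\mathrm{opt}+s\log\frac{dT}{\sigma\delta})$ mistakes against a $\sigma$-smoothed adversary, by (3). We give evidence that the larger bound of Corollary 9 is the price of efficiency.

Fix $\tau\in[s^{-1/2},1]$ and $\eta\in[0,1]$. The task is to distinguish two distributions on $T$ examples.

- Under the *null* distribution $\mathbb Q$, the instances are $N(0,I_d)$ and the labels are uniform, all independent.
- Under the *planted* distribution $\mathbb P$, first choose $v$ uniformly among the vectors with $s$ entries equal to $s^{-1/2}$ and the rest zero. Each example then independently has a uniform label $y$ and instance $x=g^\perp+yzv$, where $g^\perp$ is standard Gaussian on $v^\perp$. With $\xi\sim N(0,1)$, we set $z=\tau|\xi|$ with probability $1-\eta$. Otherwise the example is an *outlier*, and $z=\tau\xi-D$ with $D=(1-\eta)\tau\sqrt{2/\pi}/\eta$.

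Let $\mathrm{Adv}_\ell$ be the supremum of $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|/\sqrt{\mathrm{Var}_{\mathbb Q}f}$ over nonconstant $f$ that are polynomials of degree at most $\ell$ in the instances and depend arbitrarily on the labels.

**Theorem 14.** Let $d\ge s^2$ and $1\le\ell\le s/2$. Suppose that either

- (a) $\eta=0$ and $T\le s/(9\tau^2\ell^2)$, or
- (b) $\eta=q\tau/\sqrt s$ with $3\sqrt\ell\le q\le\tau\sqrt s$, and $T\le q^2s/(80\tau^2\ell^2)$.

Then $\mathrm{Adv}_\ell^2\le2s^2/d$.

Suppose further that $40\le T\le d$, and let $\beta=1+\sqrt{2\ln(200d^2)}$. Consider a learner that makes at most $A+\mu\cdot\mathrm{opt}$ mistakes with probability $0.9$ against every $(\tau/\beta)$-smoothed adversary. If $A\le T/8$ and $\mu\eta\le1/160$, one run of the learner distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities at most $0.2$. In case (a), the guarantee is needed only when $\mathrm{opt}=0$.

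The proof is in Appendix E. To apply the theorem, take $d=s^3$, $\ell=\lceil\ln^2d\rceil$, $\sigma=s^{-a}$ with $0<a<1/2$, and $\tau=\beta\sigma$. Assume that these testing problems have no polynomial-time solution when $\mathrm{Adv}_\ell=o(1)$. This is the usual low-degree prediction (Kunisky et al., 2019), and we do not prove it.

Under this assumption, case (a) forces $A=\tilde\Omega(s/\sigma^2)$ for every efficient learner. Case (b), with polylogarithmic $q$, shows that $A=\tilde O(s/\sigma^2)$ forces $\mu=\tilde\Omega(\sqrt s/\sigma)$.

## 6 Conclusions and future work

Sparse halfspaces can be learned online, in polynomial time and attribute efficiently, once the irrelevant attributes carry a little noise. Under Gaussian perturbations, a restarted Winnow attains a bound that our low-degree analysis matches. Three questions remain.

- What is the right dependence on $s$ and $p$ in Corollary 7? Our results do not settle the noiseless problem. A learner can flip every bit with probability $\delta/(sT)$ on its own while rarely touching a relevant bit. So a bound of $\mathrm{poly}(s,\log(dT))\,p^{-c}$ with $c<1$ would give attribute efficient PAC learning without noise.
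- Is $s/\sigma^2$ still the efficient rate when $\sigma\ll s^{-1/2}$? Our lower bound does not reach this range.
- Can Algorithm 1 tolerate label errors? Its ellipsoid steps rely on a consistent target.

## A Parameter settings

For Algorithm 1, set
$$m=\alpha/4,\qquad J_0=\lceil\ln(eT)/p\rceil,\qquad J=\lceil4sJ_0/m\rceil,\qquad f=sJ+1,$$
$$n_0=\lceil8s^2\ln(2d)/m^2\rceil,\qquad n_1=n_0\Big\lceil1+2f(f+1)\ln\frac{4\sqrt f}{\gamma m}\Big\rceil,\qquad n_2=\lceil3n_1+3\ln(2d+1)\rceil,$$
$$r=\lceil J\ln(2d)+\ln(s/\delta)\rceil,\qquad N=Jn_2+r.$$
With $L$ as in Theorem 6, we have $J=O(sL/(\alpha p))$, $n_2=O(s^6L^4/(\alpha^4p^2))$ and $N=O(s^7L^5/(\alpha^5p^3))$.

For Algorithm 2, with $L$ as in Theorem 8, set
$$K=\lceil\log_2(336\kappa T)\rceil,\qquad n=\lceil\max(10^{11},20C_1)\,\kappa^2L\rceil.$$
Lemma 12 is proved for any sequence of hypotheses determined by the past, so $C_1$ does not depend on $n$. Since $\kappa^2\ge s$, these choices give
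$$14TR_K\le\lambda,\qquad\Lambda\le n/20,\qquad1920\kappa\sqrt{2n\ln(2d+2)}\le n/100. \tag{4}$$

## B Guarantees for a stage of Algorithm 1

### B.1 Proof of Lemma 10

We first bound the number of updates of a single expert.

**Lemma 15.** Let $|F|\le sJ$. Let $h^\circ$ have the same form as an expert's hypothesis, with $\|a^\circ\|_2\le1/\gamma$ and $\|u^\circ\|_1\le s$. If every update $(x,y)$ satisfies $y(h^\circ(x)-h(x))\ge m$ for the expert's current $h$, there are at most $n_1$ updates.

*Proof.* The term $\varepsilon x_i$, if present, cancels in $h^\circ-h$. Averaging over a completed block and applying Fact 5 gives
$$(a^\circ-a)\cdot g\ge m-s\sqrt{2\ln(2d)/n_0}\ge m/2.$$
The dimension of $a$ is at most $f$, so $\|g\|_2\le\sqrt f$. Every cut therefore keeps the ball of radius $m/(2\sqrt f)$ about $a^\circ$, and this ball lies in the initial ellipsoid.

Each step multiplies the volume by at most $e^{-1/(2f+2)}$ (Grötschel et al., 1988). So at most $2f(f+1)\ln\frac{4\sqrt f}{\gamma m}$ blocks are completed. ∎

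*Proof of Lemma 10.* On a mistake, the wrong voters weigh at least as much as the correct ones. The total weight therefore never increases, and it is at most $2d+1$.

Suppose that over the mistake rounds of the stage an expert votes correctly $U$ times and wrongly $W$ times. Then $(3/2)^U2^{-W}\le2d+1$, so
$$U+W\le3W+3\ln(2d+1).$$
The expert is updated exactly $W$ times. Thus an expert covered by Lemma 15 votes in at most $n_2$ mistake rounds.

*Case 1: $|w_i^*|\le\gamma$ for all $i\notin F$.* Take $h^\circ=h^*/\gamma$ for expert $0$. It satisfies both norm bounds. At an update, $yh^\circ(x)\ge1$ and $yh(x)\le0$, so Lemma 15 applies. Expert $0$ always votes, so the stage has at most $n_2<N$ mistakes.

*Case 2: otherwise.* Let $i\notin F$ maximize $|w_i^*|$. Then $|w_i^*|>\gamma$ and $i\in S$. Take $h^\circ=h^*/|w_i^*|$ for expert $(i,\mathrm{sign}\,w_i^*)$. Again both norm bounds hold. At an update, $yh^\circ(x)\ge0$ and $yh(x)<-m$, so Lemma 15 applies. If the stage ends, $i$ is added to $F$. ∎

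### B.2 Proof of Lemma 11

**Lemma 16.** Fix a round and $J$ experts with distinct irrelevant indices. Given the past, they all abstain with probability at most $1/(eT)$.

*Proof.* Let $Q$ be their set of indices, and let $u^i$ be the current vector $u$ of the expert with index $i$. These vectors are determined by the past and satisfy $u^i_i=0$ and $\|u^i\|_1\le s$.

For a uniformly random $Q_1\subseteq Q$ of size $2J_0$,
$$\mathbb E\sum_{i,j\in Q_1}|u^i_j|\le(2J_0/J)^2Js\le J_0m.$$
Fix a set $Q_1$ whose sum is at most $J_0m$. At most $J_0$ of its indices $i$ have $\sum_{j\in Q_1}|u_j^i|>m$. So there is $Q_0\subseteq Q_1$ of size $J_0$ with $\sum_{j\in Q_0}|u^i_j|\le m$ for every $i\in Q_0$.

Condition on all coordinates of $x_t$ outside $Q_0$; these include $F$. For $i\in Q_0$, the expert's value is a known constant, plus $\pm x_{t,i}$, plus a term of magnitude at most $m$. Abstention therefore places $x_{t,i}$ in a known interval of length $4m=\alpha$.

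Apply Definition 1 to the indices of $Q_0$ one at a time, each time conditioning on all other coordinates. All $J_0$ inclusions hold with probability at most $(1-p)^{J_0}\le1/(eT)$. ∎

*Proof of Lemma 11.* Fix a stage number and $J$ pairs $(i,\varepsilon)$ with distinct irrelevant indices. Call a round *silent* if it belongs to that stage and these experts all exist and abstain. By Lemma 16, there are $r$ or more silent rounds with probability at most $\binom Tr(eT)^{-r}\le e^{-r}$. Over the first $s$ stages there are at most $s(2d)^J$ choices. So with probability at least $1-\delta$, no choice has $r$ silent rounds.

If one of these stages added $J$ irrelevant attributes, it would have $J$ such experts, each voting in at most $n_2$ of its $N$ mistake rounds. At least $N-Jn_2=r$ rounds would be silent, a contradiction. ∎

## C Guarantee for an epoch of Algorithm 2

*Proof of Lemma 13.* Call a round *clean* if $\mathrm{sign}\,h^*(x_t)=y_t$. Let $Z\le n/(10^5\kappa)$ count the rounds of the epoch that are not clean. Let $V$ count its clean mistake rounds with $|h^*(x_t)|>m_k$.

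Both $h_t$ and $h^*$ lie within $\ell_1$ distance $R_k$ of the center, so $|h^*(x_t)-h_t(x_t)|\le2R_k$. On a clean mistake,
$$y_t(h^*(x_t)-h_t(x_t))\ge|h^*(x_t)|. \tag{5}$$
If $k=K$, then (3) and (5) allow at most $\Lambda$ clean mistakes. This gives $n\le\Lambda+Z<n$, which is impossible. So $k<K$.

*Few mistakes have large margin.* Sum $y_t(h^*(x_t)-h_t(x_t))$ over the $n$ mistakes. By (5) and Fact 5,
$$m_kV-2R_kZ\le R_k\sqrt{2n\ln(2d+2)}.$$
Since $R_k/m_k=1920\kappa$, (4) gives $V\le0.01n+0.0384n\le n/20$.

*Few mistakes are made by distant hypotheses.* Call a round *far* if $\|\hat w_t-w^*\|_2>\rho_k$. A clean round on which $h_t$ and $h^*$ disagree is a mistake. So the right side of (2), for this epoch, is at most $V+Z+\Lambda$.

At most $V+Z$ mistake rounds have $|h^*(x_t)|>m_k$. By (2), the number of far mistake rounds is then at most $2V+2Z+\Lambda\le n/4$.

*The new direction.* Let $\bar w$ be the coordinatewise median. For each coordinate $i$, at least $n/2$ mistake rounds have $|\hat w_{t,i}-w_i^*|\ge|\bar w_i-w_i^*|$, and at least $n/4$ of them are not far. Squaring and summing over $i$ gives $\frac n4\|\bar w-w^*\|_2^2\le n\rho_k^2$. Thus $\|\bar w-w^*\|_2\le2\rho_k$.

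The new $c$ is a nearest $s$-sparse vector to $\bar w$, so $\|c-w^*\|_2\le4\rho_k$. As $c-w^*$ is $2s$-sparse, $\|c-w^*\|_1\le4\sqrt{2s}\,\rho_k$.

*The new offset.* More than half of the mistake rounds have $|h^*(x_t)|\le m_k$. On each of them,
$$|-c\cdot x_t-b^*|\le m_k+\|c-w^*\|_1.$$
The same bound therefore holds for $|c_0-b^*|$. Altogether,
$$\|c-w^*\|_1+|c_0-b^*|\le8\sqrt{2s}\,\rho_k+m_k\le12\sqrt s\,\rho_k=R_{k+1}.\qquad∎$$

## D Uniform bounds on the number of instances near a halfspace

**Lemma 17.** Let $P$ satisfy (1). Let $h,h'$ be affine functions with weight vectors $w,w'$, where $\|w'\|_2=1$ and $\|\hat w-w'\|_2\ge\rho_k/2$. Then
$$P(|h'|\le2m_k)\le\tfrac12P(\mathrm{sign}\,h\ne\mathrm{sign}\,h',\ |h'|>2m_k)+1/T.$$

*Proof.* Let $\Delta=\|\hat w-w'\|_2$ and $v=10m_k(\hat w-w')/\Delta^2$. Then $w'\cdot v=-5m_k$, $w\cdot v\ge0$, and $\|4v\|_2=40m_k/\Delta\le\lambda$.

Let $E=\{|h'|\le2m_k,\ h\ge0\}$. The translates $E+v,\dots,E+4v$ are disjoint and lie in $\{h\ge0,\ h'<-2m_k\}$. Adding (1) over the four of them gives
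$$P(E)\le\tfrac12P(h\ge0,\ h'<-2m_k)+\tfrac1{2T}.$$
Treat $\{|h'|\le2m_k,\ h<0\}$ in the same way with $-v$, and add the two bounds. ∎

*Proof of Lemma 12.* With probability at least $1-\delta/2$, all instances lie in $[-1,1]^d$.

For each support of size $s$, take an $m_K/(2\sqrt s)$-net of the unit sphere, and combine it with a grid of offsets of spacing $m_K/2$. The resulting set $\mathcal N$ has size $e^{O(sL)}$. Every $h^*\in\mathcal H$ has a neighbor $h'\in\mathcal N$ with $\|w'-w^*\|_2\le\rho_K/2$ and $|h'-h^*|\le m_K$ on the cube.

Fix $h'\in\mathcal N$, an interval $I$ and a level $k$. Define the indicators
$$X_t=\mathbf 1\{\|\hat w_t-w'\|_2\ge\rho_k/2,\ |h'(x_t)|\le2m_k\},$$
$$Y_t=\mathbf 1\{\mathrm{sign}\,h_t(x_t)\ne\mathrm{sign}\,h'(x_t),\ |h'(x_t)|>2m_k\}.$$
They are never both $1$, and $h_t$ is determined by the past. By Lemma 17,
$$\mathbb E[2^{X_t-Y_t}\mid\text{past}]=1+P_t(X_t=1)-\tfrac12P_t(Y_t=1)\le1+1/T.$$
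Markov's inequality gives $\Pr[\sum_{t\in I}(X_t-Y_t)>\Lambda]\le e\,2^{-\Lambda}$.

Next, the translates of the slab $\{|h'|\le3R_K\}$ by $7jR_Kw'$, for $j=1,\dots,2T$, are disjoint. By (4), these shifts have length at most $\lambda$. Adding (1) over them shows that the slab has probability at most $3/(2T)$ in each round. By the same exponential moment argument, it receives more than $\Lambda$ instances with probability at most $e^{3/2}2^{-\Lambda}$.

For a large enough $C_1$, a union bound over $h'$, $I$ and $k$ makes the total probability of these failures at most $\delta/2$.

Now take any $h^*\in\mathcal H$ and its neighbor $h'$. A round counted on the left of (2) has $X_t=1$, and a round with $Y_t=1$ is counted on the right. This proves (2). A round counted in (3) has $|h'(x_t)|\le3R_K$, which proves (3). ∎

## E Proof of Theorem 14

**The low-degree bound.** Let $H_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb EH_j(z)$. For one example, the functions $y^eH_\omega(x)$, with $e\in\{0,1\}$ and $\omega\in\mathbb N^d$, form an orthonormal basis under $\mathbb Q$. Given $v$, and with $j=|\omega|$, the planted mean of such a function is $c_j\sqrt{j!/\omega!}\,v^\omega$ if $e\equiv j\pmod2$, and $0$ otherwise.

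Let $v'$ be an independent copy of $v$. Parseval's identity and the multinomial theorem give
$$\mathrm{Adv}_\ell^2=\sum_{1\le j_1+\dots+j_T\le\ell}\mathbb E\,(v\cdot v')^{j_1+\dots+j_T}\prod_{t=1}^Tc_{j_t}^2 .$$

We have $v\cdot v'=X/s$, where $X$ is the overlap of the two supports. For $i\ge1$, the $i$-th factorial moment of $X$ is at most $(s^2/d)^i\le s^2/d$. Expanding in falling factorials gives $\mathbb EX^j\le j^js^2/d$ for $j\ge1$. Therefore
$$\mathrm{Adv}_\ell^2\le\frac{s^2}d\big((1+\Phi)^T-1\big),\qquad\Phi=\sum_{j\ge1}c_j^2(\ell/s)^j.$$
It suffices to show that $T\Phi\le1$.

Cramér's inequality $|H_j(t)|\le1.09\,e^{t^2/4}$ gives $|\mathbb EH_j(\tau|\xi|)|\le2$. In case (a), $c_1^2\le\tau^2$ and $\tau^2\ge1/s$, so
$$\Phi\le\tau^2\ell/s+8\ell^2/s^2\le9\tau^2\ell^2/s.$$

In case (b), the choice of $D$ makes $c_1=0$. The Hermite generating function gives
$$\sqrt{j!}\;\mathbb EH_j(\tau\xi-D)=\mathbb E\big(-D+\mathrm i\sqrt{1-\tau^2}\,\xi\big)^j.$$
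Expanding and using $\mathbb E\xi^i\le\sqrt{i!}$, we get $|\mathbb EH_j(\tau\xi-D)|\le(1+D)^j$. Also $1+D\le2\sqrt s/q$. Hence $c_j^2\le8+2\eta^2(4s/q^2)^j$. Since $4\ell/q^2\le1/2$ and $q^2\le\tau^2s$,
$$\Phi\le\frac{16\ell^2}{s^2}+4\eta^2\Big(\frac{4\ell}{q^2}\Big)^2\le\frac{80\tau^2\ell^2}{sq^2}.$$
In both cases $T\Phi\le1$.

**The test.** Run the learner on the examples $(x_t/\beta,y_t)$, and answer "planted" if it makes at most $T/4$ mistakes. Under $\mathbb Q$ the number of mistakes is $\mathrm{Binomial}(T,1/2)$, so the test errs with probability at most $e^{-T/8}<0.01$.

Under $\mathbb P$, an instance can be generated as $x=\bar x+\tau g$ with fresh $g\sim N(0,I)$. For a non-outlier, take $\bar x=\sqrt{1-\tau^2}\,g'$ with $g'$ standard Gaussian on $v^\perp$, and set $y=\mathrm{sign}(v\cdot x)$. For an outlier, draw $y$ first and also subtract $yDv$ from $\bar x$.

In case (b) we have $D\le\sqrt s$, so this subtraction changes each coordinate by at most $1$. In both cases, all $T$ centers satisfy $\|\bar x\|_\infty\le\beta$ with probability at least $0.99$. Replace any center that violates this by $0$, and label that instance by $\mathrm{sign}(v\cdot x)$. After rescaling, this defines a $(\tau/\beta)$-smoothed adversary whose sequence equals the planted one with probability at least $0.99$.

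The halfspace $\mathrm{sign}(v\cdot x)$ errs only on outliers. By Markov's inequality, $\mathrm{opt}\le20\eta T$ with probability at least $0.95$. So with probability at least $0.84$ the learner makes at most $T/8+20\mu\eta T\le T/4$ mistakes. ∎

## F Stability of Gaussian and Laplace noise

*Proof of Lemma 4.* The bound on $\|x_t\|_\infty$ follows from a union bound over the coordinates.

For (1), let $\pi$ be the density of $x_t$. Let $\|v\|_2\le\lambda$ and $a=v/\sigma$, and consider $\Gamma=\ln(\pi(x_t)/\pi(x_t+v))$.

For Gaussian noise, $\Gamma=g_t\cdot a+\|a\|_2^2/2$. For Laplace noise, $\Gamma=\sum_i(|g_{t,i}+a_i|-|g_{t,i}|)$. These terms are independent, are bounded by $|a_i|$ in magnitude, and have means $|a_i|+e^{-|a_i|}-1\le a_i^2/2$.

By the Gaussian tail bound or Hoeffding's inequality, with probability at least $1-e^{-L_0}$,
$$\Gamma\le\|a\|_2^2/2+\|a\|_2\sqrt{2L_0}<\ln2.$$
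Integrating $\pi$ over $E$ gives $P_t(E)\le2P_t(E+v)+e^{-L_0}$, and $e^{-L_0}\le1/(2T)$. ∎
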